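\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\A}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\Bf}{\mathfrak{B}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\df}{def}
\newcommand{\stmt}[2]{\par\vspace{1ex}\noindent\textbf{#1} (\textbf{#2}).}
\newcommand{\pf}{\par\vspace{1ex}\noindent\textsc{Proof}: }
\newcommand{\qed}{\hspace*{\fill}$\square$\par\vspace{1ex}}

\begin{document}

\title{Group Codes on Graphs:\\ Hardness and Undecidability on a Single Cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a cycle-free graph, a group realization of a finite abelian group code is minimal if and only if it is trim and proper. This paper shows that one cycle is enough to make minimal group realization intractable. For every prime $p$, any system of quadratic matrix equations over $\F_p$ can be encoded in a code over $\Z_{p^{129}}$ on a triangle, or in a code over $\Z_{p^2}$ on a cycle of length 16. The graph and the ring are fixed, and only the number of coordinates per vertex grows. For codes over these rings, on any fixed simple graph with a cycle at least this long, it is NP-complete to decide whether given state space sizes are attainable, and coNP-complete to decide whether a given realization is minimal. If the code may be interleaved, then attainability is undecidable, both exactly and asymptotically. The lower bounds allow nonabelian state groups, but do not cover realizations without group structure.
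\end{abstract}

\section{Introduction}

Minimal realization theory for group codes starts from the state space theorem of Willems \cite{W89} and of Forney and Trott \cite{FT93}: on a conventional time axis, the code determines its smallest state groups. The theorem extends to normal realizations on any cycle-free graph \cite{F01}, where minimality is equivalent to two local conditions, trimness and properness \cite{FGL13,F14}.

Graphs with cycles allow smaller realizations, as the tail-biting trellises of \cite{CFV99} show. For linear codes over a field, Koetter and Vardy \cite{KV03} found a satisfactory theory on a single cycle. Every minimal linear tail-biting trellis is a product of elementary trellises of ``characteristic generators,'' and the product of the state space sizes can be minimized efficiently. Gluesing-Luerssen and Forney \cite{GLF13} related local irreducibility of such trellises to the observability and controllability of their fragments.

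Forney \cite{F14} develops the cycle-free theory using only elementary group theory, so that it holds for all finite abelian group codes. He closes by asking for an extension that covers the results of Koetter and Vardy, who themselves expected their theory to carry over to abelian groups (see the discussion in \cite{CB15}). Conti and Boston \cite{CB15} observed that the factorization theorem needs modification over $\Z_4$, and Forney \cite{F15} proved a modified version using controller granules. That result describes a given group trellis, but does not say how small a group trellis for a given code can be. Yang and Qin \cite{YQ07} proposed an efficient minimization algorithm based on products of $p$-state elementary trellises. Such products need not be group realizations.

We show that the minimization part of this program cannot be carried out. For codes over a suitable fixed ring $\Z_q$, we obtain:
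\begin{itemize}
\item (\textbf{Universality}) The minimal group realization problem on a triangle encodes arbitrary systems of quadratic matrix equations over $\F_p$, with $q=p^{129}$. On a cycle of length 16, $q=p^2$ suffices, which includes $\Z_4$-linear codes.
\item (\textbf{Dichotomy}) On a fixed simple graph, with $q=p^{129}$, attainability of given state sizes is decidable in polynomial time if the graph is cycle-free. Otherwise it is NP-complete, and it becomes undecidable when interleaving is allowed.
\end{itemize}
The familiar NP-hardness of trellis complexity \cite{K08} comes from the choice of a coordinate order. Here both the graph and the positions of the symbols are fixed.

Section \ref{S2} states the minimization problems. Section \ref{S3} derives a lower bound for group trellises, building on the granule decomposition of \cite{FT93,CB15,F15}. Section \ref{S4} recalls a subspace covering problem from index coding, and encodes matrix equations in it.

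Sections \ref{S5} and \ref{S6} contain the two main constructions. Each turns a covering problem into a group code whose minimal total state complexity is \emph{exactly} an explicit constant plus the covering optimum. The first uses a long cycle and $q=p^2$. It also yields a minimal $\Z_4$ trellis whose square is not minimal, which rules out any test for minimality by trimness, properness, observability and controllability. The second uses a triangle, with the orders of group elements taking over the role of positions on the cycle.

Section \ref{S7} deduces the universality and dichotomy theorems.

\section{Realizations and minimality}\label{S2}

Throughout, $p$ is a fixed prime, $\F=\F_p$, and logarithms are to base $p$.

\subsection{Group realizations}

Let $\G$ be a finite connected simple graph. A \emph{group code} on $\G$ is a subgroup $\CC\subseteq\prod_v\A_v$, where each vertex $v$ has a finite abelian, possibly trivial, symbol alphabet $\A_v$. We call $\CC$ a \emph{$\Z_q$-code} if $q\A_v=0$ for all $v$. Such a code is a $\Z_q$-linear block code whose coordinates have been distributed among the vertices, and it is specified by a generator matrix.

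A \emph{group realization} $\RR$ assigns a finite group $\SSS_e$ to each edge, and a constraint subgroup $\CC_v\subseteq\A_v\times\prod_{e\ni v}\SSS_e$ to each vertex. Its \emph{behavior} $\Bf$ is the group of all \emph{trajectories}, namely the configurations of symbols and states that satisfy every constraint. It realizes the code $\pi(\Bf)$, where $\pi$ is the projection onto the symbols.

We call $\RR$ \emph{abelian} if all $\SSS_e$ are abelian, as in \cite{F14}. The realizations that we construct will be abelian, but our lower bounds will not assume this. We call $\RR$ \emph{minimal} if no realization of the same code on $\G$ has state groups that are no larger at every edge and smaller at some edge.

The \emph{$N$-fold interleaved code} $\CC^N\subseteq\prod_v\A_v^N$ is the direct product of $N$ copies of $\CC$, on the same graph. It is realized by the direct product $\RR^N$.

\subsection{Four problems}

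Fix $\G$ and $q$. The following questions concern abelian realizations of a given $\Z_q$-code $\CC$, and given positive integers $\beta_e$ written in binary.
\begin{itemize}
\item \emph{Attainability}: does $\CC$ have a realization with $|\SSS_e|\le\beta_e$ for all $e$?
\item \emph{Minimality}: is a given realization of $\CC$ minimal?
\item \emph{Interleaved attainability}: does some $\CC^N$, $N\ge1$, have a realization with $|\SSS_e|\le\beta_e^N$ for all $e$?
\item \emph{Asymptotic attainability}: for every $\epsilon>0$, does some $\CC^N$ have a realization with $|\SSS_e|\le((1+\epsilon)\beta_e)^N$ for all $e$?
\end{itemize}

Kernels, images and orders of finite abelian groups are computable in polynomial time \cite{KB79}. Hence attainability is in NP and minimality is in coNP, with a realization as the certificate in each case.

If $\G$ is cycle-free, then the state space theorem \cite{F14} gives one realization that is smallest at every edge. Its state group at $e$ is the projection of $\CC$ onto one side of $e$, modulo the cross-section of $\CC$ on that side. The state group for $\CC^N$ is the $N$th power of this group. All four problems are then solvable in polynomial time.

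\section{Group trellises}\label{S3}

A \emph{trellis} of length $n\ge3$ will mean a group realization on the cycle with vertices $j\in\Z_n$, in which edge $j$ joins vertices $j$ and $j+1$. Its \emph{total state complexity} is $\sum_j\log|\SSS_j|$. We write $\kappa(\CC)$ for the least total state complexity of a trellis for $\CC$. A trellis that attains $\kappa(\CC)$ is minimal.

\subsection{Arcs and the span bound}

For integers $a\le b<a+n$, the \emph{arc} $I=[a,b]$ consists of vertices $a,\dots,b$ and edges $a,\dots,b-1$, taken modulo $n$. Its \emph{length} is $b-a$. Let $\Bf_I$ be the set of trajectories whose symbols and states are trivial outside $I$. This is a normal subgroup of $\Bf$, being the kernel of a projection. Let $\Bf_\ell$ be the product of all $\Bf_I$ with $I$ of length at most $\ell$.

For abelian trellises, the next lemma follows from the state space size formula of \cite{F15}. We give a direct proof that does not need commutativity.

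\stmt{Lemma}{span bound} Every trellis satisfies $\prod_j|\SSS_j|\ge\prod_{\ell=0}^{n-1}|\Bf/\Bf_\ell|$.

\pf List the arcs as $I_1,I_2,\dots$ in order of nondecreasing length, and put $H_i=\Bf_{I_1}\cdots\Bf_{I_i}$. Write $s_j(x)$ for the state of $x$ at edge $j$. Let $I_i=[a,b]$ and $a\le j<b$. We claim that if $x\in\Bf_{I_i}$ and $s_j(x)\in s_j(H_{i-1})$, then $x\in H_{i-1}$.

Extend the trellis periodically to the time axis $\Z$, and regard $x$ as a path supported on $[a,b]$. Each earlier arc containing edge $j$ lifts to an interval $[a',b']$ with $a'\le j<b'$, and either $a'>a$ or $b'<b$. By normality we may collect the factors of these two kinds. Thus $s_j(x)=s_j(u)s_j(v)$, where $u$ is a path supported on $[a+1,\infty)$ and $v$ is a path supported on $(-\infty,b-1]$.

Let $y$ be the path that follows $u$ up to edge $j$, and $xv^{-1}$ afterwards. Then $y$ is supported on $[a+1,b]$, and $y^{-1}x$ is supported on $[a,b-1]$. Both arcs are shorter than $I_i$, which proves the claim.

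It follows that $|s_j(H_i)/s_j(H_{i-1})|=|H_i/H_{i-1}|$ for every edge $j$ of $I_i$. Moreover, the kernel of $s_j$ is $\Bf_{[j+1,j+n]}\subseteq\Bf_{n-1}$, so $|s_j(\Bf)/s_j(\Bf_{n-1})|=|\Bf/\Bf_{n-1}|$. Multiplying over $i$ and $j$, and setting $\Bf_n=\Bf$, we get
$$\prod_j|\SSS_j|\ \ge\ \prod_{\ell=1}^n|\Bf_\ell/\Bf_{\ell-1}|^\ell\ =\ \prod_{\ell=0}^{n-1}|\Bf/\Bf_\ell|.$$
\qed

For comparison with later results, we record the case in which shortest generators give the answer. Over a field this is essentially the minimization of \cite{KV03}. Let $\CC_{(\ell)}$ be the subgroup generated by the codewords that are supported on arcs of length at most $\ell$.

\stmt{Corollary}{squarefree exponent} If $q$ is squarefree, then every $\Z_q$-code has $\kappa(\CC)=\sum_{\ell=0}^{n-1}\log|\CC/\CC_{(\ell)}|$. In particular $\kappa(\CC^N)=N\kappa(\CC)$, and an optimal trellis can be found in polynomial time.

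\pf The lower bound holds because $\pi(\Bf_\ell)\subseteq\CC_{(\ell)}$. For the upper bound, we may treat each prime factor of $q$ separately, so that $\CC$ is a vector space. For $\ell=0,1,\dots$, extend the basis chosen so far to a basis of $\CC_{(\ell)}$, using words supported on arcs of length $\ell$. Carry the coefficient of each basis word along its arc. \qed

\subsection{Partial syndromes}

Suppose that $\CC$ satisfies a parity check $\sum_ja_j=0$, where $a_j$ is the image of the $j$th symbol under a homomorphism into a finite abelian group $Y$. In a conventional trellis, the states determine the partial sums of this check. In a tail-biting trellis, a similar statement holds on $\Bf_{n-1}$.

\stmt{Lemma}{partial syndromes} For any trellis for $\CC$, there are homomorphisms $\theta_j:\Bf_{n-1}\to Y$, $j\in\Z_n$, such that $\theta_j-\theta_{j-1}=a_j$, and such that $\theta_j$ vanishes on $\Bf_I$ whenever edge $j$ is not in $I$.

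\pf Consider the states $s\in\SSS_j$ that can be reached from the identity state by a path through the $n$ vertices $j-n+1,\dots,j$. They form a subgroup. Assign to $s$ the sum of the $a_i$ along such a path. Two paths to $s$ differ by a trajectory, whose sum is zero, so this defines a homomorphism.

A trajectory in $\Bf_{[a,b]}$ has all its states in these subgroups. The value assigned at edge $j$ is $\sum_{i=a}^ja_i$ for $a\le j<b$, and zero at the other edges. Composing with the state maps $s_j$ therefore gives homomorphisms on $\Bf_{n-1}$. The identities $\theta_j-\theta_{j-1}=a_j$ hold on each $\Bf_I$, and hence on their product. \qed

Let $\Lambda$, $\Lambda_\ell$ and $\Lambda_I$ be the images of $\Bf_{n-1}$, $\Bf_\ell$ and $\Bf_I$ under $(\pi,\theta_0,\dots,\theta_{n-1})$. These are subgroups of the abelian group $\CC\times Y^n$, even if $\Bf$ is nonabelian. We keep the names $\pi$ and $\theta_j$ for the coordinate projections, and let $U$ be the kernel of $\pi$ on $\Lambda$.

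Since $|\Bf/\Bf_{n-1}|\ge|\CC/\pi\Lambda|$ and $|\Bf_{n-1}/\Bf_\ell|\ge|\Lambda/\Lambda_\ell|$, the span bound gives
\begin{equation}\label{eq:main}
\sum_j\log|\SSS_j|\ \ge\ \sum_{\ell=0}^{n-1}e_\ell,\qquad
e_\ell:=\log|\Lambda/\Lambda_\ell|+\log|\CC/\pi\Lambda|\ \ge\ \log|\CC/\pi\Lambda_\ell|.
\end{equation}
None of the codes below will have a nonzero word supported on one vertex. Then $\Lambda_0=0$, so
\begin{equation}\label{eq:e0}
e_0=\log|\CC|+\log|U|.
\end{equation}

Finally, a \emph{padding} of $\CC$ is its direct product with repetition codes $\{(w,w):w\in\F^{d_j}\}$, one on the two ends of each edge $j$. A trellis for $\CC$ extends to a trellis for the padded code by increasing $\log|\SSS_j|$ by $d_j$. We will use padding to equalize state sizes.

\section{Covering problems}\label{S4}

\subsection{Covers and defects}

A \emph{covering problem} $\I$ consists of a finite-dimensional vector space $V$ over $\F$ and $m$ pairs of subspaces $P_t\subseteq Q_t\subseteq V$. A \emph{cover} is a subspace $W$ such that $Q_t\subseteq W+P_t$ for all $t$. Let $\iota(\I)$ be the least dimension of a cover.

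This is linear index coding \cite{BBJK11} with coded side information, also called linear computation broadcast \cite{SJ19,YJ22}. Receiver $t$ knows the linear forms in $P_t$ and wants those in $Q_t$, and the forms in $W$ are broadcast.

For any subspace $W$, its \emph{defect} at $t$ is
$$\df_t(W)=\dim\frac{Q_t+W}{P_t+W}=\dim\frac{Q_t}{Q_t\cap(P_t+W)}.$$
Adjoining $\df_t(W)$ vectors to $W$ removes the defect at $t$. Hence
\begin{equation}\label{eq:repair}
\iota(\I)\le\dim W+\sum_t\df_t(W).
\end{equation}
We write $\I^N$ for the problem obtained by tensoring all spaces with $\F^N$.

\subsection{Matrix equations}

A \emph{quadratic system} $\Phi$ is a finite list of equations
$$f_k=\sum_{i,j=0}^{r-1}c^k_{ij}T_iT_j=0,\qquad c^k_{ij}\in\F,$$
where $r\ge2$, $T_0=1$, and $T_1,\dots,T_{r-1}$ are noncommuting unknowns. Let $\eta(N)$ be the minimum of $\sum_k\rank f_k$ over all substitutions of $N\times N$ matrices over $\F$. Thus $\eta(N)=0$ if and only if $\Phi$ has an $N\times N$ solution.

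The following lemma is a preparatory tool. It uses the standard device of representing a linear map by its graph. What matters for us is that the number of pairs does not depend on $\Phi$.

\stmt{Lemma}{seven pairs} From $\Phi$ one can compute in polynomial time an integer $d$, a covering problem $\I$ with seven pairs, and a cover of $\I$ of dimension $d+1$, such that
$$\eta(N)/c\ \le\ \iota(\I^N)-dN\ \le\ \eta(N)\qquad(N\ge1),$$
where $c>0$ depends only on $\Phi$.

\pf Consider the affine equations
\begin{equation}\label{eq:aff}
h_0=1,\qquad h_{ir}=h_i\quad(0\le i<r),\qquad \sum_{i,j}c^k_{ij}h_{ir+j}=0\quad(\text{all }k)
\end{equation}
in $h_0,\dots,h_{r^2-1}$. If they are inconsistent, then $1$ is a linear combination of the $f_k$, so $\eta(N)$ lies between $N$ and a constant times $N$. In that case we replace $\Phi$ by the system $T_1=0$, $T_1^2=1$, for which $\eta(N)=N$ and (\ref{eq:aff}) is consistent. So we may assume consistency.

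Let $E=\F^r\oplus\F^r$, $E'=\F^{r^2}\oplus\F^{r^2}$, $V=E\oplus E'$ and $d=2r$. Write a linear map $y:E\to E'$ as a $2\times2$ array of $r^2\times r$ matrices $y_{11},y_{12},y_{21},y_{22}$, and let $W_y\subseteq V$ be its graph. Pair 1 is $(E',V)$. Its defect is zero if and only if $W$ contains some $W_y$.

To an equation $GyH=J$, in which the range of $J$ lies in that of $G$, associate the pair
$$P=0\oplus\ker G,\qquad Q=\{(Hu,w):Gw=Ju\}.$$
The map $(e,w)\mapsto G(w-ye)$ has kernel $W_y+P$, so the defect of $W_y$ is $\rank(J-GyH)$. Pairs 2 to 5 are associated with the equations
$$y_{12}=0,\qquad y_{21}=0,\qquad
\begin{pmatrix}1&-1\end{pmatrix}y\begin{pmatrix}1\\1\end{pmatrix}=0,\qquad
\begin{pmatrix}G_1&-G_0\end{pmatrix}y\begin{pmatrix}H_0\\H_1\end{pmatrix}=0.$$
Here $G_0$ and $G_1$ delete the last and first row, respectively, and $H_0$ and $H_1$ delete the last and first column. Together these equations say that $y=\mathrm{diag}(Y,Y)$ with $Y_{a+1,b}=Y_{a,b+1}$, where indices start at zero. Pair 6 is associated with the requirement that column 0 of $y_{11}$ satisfy (\ref{eq:aff}).

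For pair 7, let $G$ select coordinates $0,r,\dots,(r-1)r$ of the first summand of $E'$. Let $Q_7$ be the sum of $\ker G$ and the first summand of $E$. Let $P_7$ be the sum of $\ker G$ and coordinate axis 0 of that summand. With $Y=y_{11}$, the defect of $W_y$ is then the rank of the matrix $(Y_{ir,j})_{i,j}$ minus the rank of its column 0. All these statements hold also for $\I^N$, with $N\times N$ blocks as entries.

The choice $y=0$ has defect 1 at pair 6 and no other defect. This gives a cover of $\I$ of dimension $d+1$.

Given matrices $T_i$, put $h_{ir+j}=T_iT_j$, $h_a=0$ for $a\ge r^2$, $Y_{a,b}=h_{a+b}$, and $y=\mathrm{diag}(Y,Y)$. The only possible defect of $W_y$ is at pair 6, and it is at most $\sum_k\rank f_k$. By (\ref{eq:repair}), this proves the upper bound.

Conversely, any cover $W$ of $\I^N$ contains some $W_y$. Let $\delta=\dim W-dN$ be the codimension of $W_y$ in $W$. Every defect of $W_y$ is at most $\delta$. Write $\approx$ for equality up to a matrix of rank at most $\delta$ times a constant depending on $\Phi$, and put $Y=y_{11}$, $h_a=Y_{a,0}$.

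Pairs 2 to 5 give $Y_{a+1,b}\approx Y_{a,b+1}$, and hence $Y_{ir,j}\approx h_{ir+j}$. Pair 6 gives (\ref{eq:aff}) up to $\approx$. Pair 7 gives matrices $T'_j$ such that $Y_{ir,j}\approx h_{ir}T'_j$. Taking $i=0$ shows that $T'_j\approx h_j$, so $h_{ir+j}\approx h_ih_j$. Thus $f_k(h_1,\dots,h_{r-1})\approx0$ for all $k$, and $\eta(N)\le c\delta$. \qed

\section{Codes over $\Z_{p^2}$}\label{S5}

If a group trellis carries a codeword along an arc, then it also carries $p$ times that codeword along the arc. We will arrange for many generators to cross edge 0, and for their multiples by $p$ to form a cover.

\subsection{The code}

Let $\I$ have $m\ge1$ pairs. Put $L=m+1$, $n=2L$ and $D=\sum_t\dim Q_t$. Let $\tilde V$ be a free $\Z_{p^2}$-module with $\tilde V/p\tilde V=V$, and denote reduction modulo $p$ by a bar.

A word of the code $\CC_\circ(\I)$ is specified by elements $a_0,\dots,a_{n-1}\in\tilde V$ with sum zero, and arbitrary elements $v_t\in Q_t$, $1\le t\le m$. Its symbols are placed as follows:
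\begin{itemize}
\item each vertex $j$ has the symbol $a_j$;
\item the opposite vertices $t$ and $L+t$ both have the additional symbol $v_t$;
\item vertex $0$ has the additional symbols $v_t+P_t\in Q_t/P_t$, $1\le t\le m$;
\item vertex $L$ has the additional symbol $z=\sum_tv_t+\bar a_1+\dots+\bar a_m$.
\end{itemize}
Two arcs of length $L$ join $t$ and $L+t$. The arc $I_t=[L+t,2L+t]$ contains edge 0 and avoids vertex $L$. The arc $I'_t=[t,L+t]$ contains vertex $L$ and avoids vertex 0.

\subsection{Its state complexity}

\stmt{Theorem}{covering on a long cycle} Let $\CC$ be $\CC_\circ(\I)$ or any padding of it. Then
$$\kappa(\CC)=\log|\CC|+mD+\iota(\I).$$
Moreover, each cover $W$ yields an abelian trellis of total state complexity $\log|\CC|+mD+\dim W$, in which $|\SSS_j|$ is independent of $W$ for $j\ne0$.

\pf For the construction, it suffices to treat the unpadded code. Given a cover $W$, choose subspaces $R_t\subseteq W$ with $Q_t=R_t\oplus P_t$. Let $\tilde W\subseteq\tilde V$ be generated by lifts of a basis of $W$.

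Carry a state $r_t\in R_t$ along $I_t$, a state $r'_t\in P_t$ along $I'_t$, and a state $\theta_j\in\tilde V$ on each edge $j$. Restrict the state at edge 0 to the subgroup defined by
\begin{equation}\label{eq:edge0}
\theta_0\in\tilde W,\qquad\bar\theta_0=\sum_tr_t.
\end{equation}
The constraints produce the symbols
$$a_j=\theta_j-\theta_{j-1},\qquad v_t=r_t+r'_t,\qquad v_t+P_t=r_t+P_t,\qquad z=\bar\theta_m+\sum_tr'_t.$$
Each symbol depends only on states incident on its vertex. By (\ref{eq:edge0}), these symbols form a codeword. Every codeword arises: decompose each $v_t$, choose $\theta_0$ to satisfy (\ref{eq:edge0}), and solve for the other $\theta_j$.

For given $(r_t)$ there are $|W|$ choices of $\theta_0$. The total state complexity is therefore $2(n-1)\dim V+LD+\dim W$. Since $\log|\CC|=2(n-1)\dim V+D$, this is the stated value.

For the lower bound, take any trellis for $\CC$, and form $\Lambda$ from the check $\sum_ja_j=0$. Put $W_0=\bar\theta_0(\Lambda)\subseteq V$. On $\Lambda$ we have $z=\sum_tv_t+\bar\theta_m-\bar\theta_0$. If an arc $I$ avoids vertex $L$, then $z$ and $\theta_m$ vanish on $\Lambda_I$, so
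\begin{equation}\label{eq:star}
\bar\theta_0=\sum_tv_t\quad\text{on }\Lambda_I.
\end{equation}

\emph{Arcs shorter than $L$.} Such an arc contains no two opposite vertices. Hence $\pi\Lambda_m$ lies in the subcode $\Gamma$ on which all $v_t$ vanish. Let $\delta=\log|\Gamma/\pi\Lambda_m|$. Then (\ref{eq:main}) gives $e_\ell\ge D+\delta$ for $1\le\ell\le m$.

Such an arc also avoids either edge 0 or vertex $L$. In both cases $\bar\theta_0$ vanishes on $\Lambda_I$, in the second case by (\ref{eq:star}). Thus $\theta_0$ vanishes on $p\Lambda_m$. On the other hand, $\theta_0(p\Lambda)=p\,\theta_0(\Lambda)$ has $|W_0|$ elements. Since the $v_t$ are killed by $p$, we have $p\CC=p\Gamma$, and so
$$|W_0|\ \le\ \frac{|p\Lambda|}{|p\Lambda_m|}\ \le\ \frac{|U|\,|p\Gamma|}{|p\,\pi\Lambda_m|}\ \le\ |U|\,p^\delta.$$

\emph{Arcs of length $L$.} On such an arc, $v_t$ can be nonzero only if the arc is $I_t$ or $I'_t$. On $\Lambda_{I_t}$ we have $v_t\in W_0$, by (\ref{eq:star}). On $\Lambda_{I'_t}$ we have $v_t\in P_t$, because the symbols at vertex 0 vanish. Thus every word of $\pi\Lambda_L$ has $v_t\in W_0+P_t$ for all $t$, which gives $e_L\ge\sum_t\df_t(W_0)$.

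Adding these estimates to (\ref{eq:e0}), we find that
$$\sum_j\log|\SSS_j|\ \ge\ \log|\CC|+mD+\dim W_0+\sum_t\df_t(W_0).$$
The theorem now follows from (\ref{eq:repair}). \qed

\noindent\textbf{Example} (a minimal trellis with a nonminimal square). Let $p=2$ and $V=\F_2^2$. Let $P_1,P_2,P_3$ be the three lines of $V$, and let every $Q_t$ be $V$. No line is a cover, so $\iota(\I)=2$. In $\I^2$ we may identify $V\otimes\F_2^2$ with $\F_4^2$. The $P_t$ become three of its five lines over $\F_4$, and either of the other two is a cover. Hence $\iota(\I^2)=2$ also.

The $\Z_4$-code $\CC=\CC_\circ(\I)$, on a cycle of length 8, therefore has
$$\kappa(\CC)=54,\qquad\kappa(\CC^2)=106.$$
The trellis $\RR$ obtained from $W=V$ is minimal. But $\RR^2$ is not, since $\CC^2$ has a trellis with a quarter as many states at edge 0 and the same number elsewhere.

Each of the notions of trimness, properness, observability and controllability in \cite{F14} holds for a fragment of $\RR^2$ if and only if it holds for the corresponding fragment of $\RR$. Therefore no combination of them characterizes minimal group trellises. \qed

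\noindent\textbf{Remark}. The term $\iota(\I)$ is a cost of group structure. If $\theta_0$ in (\ref{eq:edge0}) is taken to be a fixed representative of $\sum_tr_t$, then the same code is realized without the term $\dim W$, but in general not by a group realization.

\section{Codes on a triangle}\label{S6}

In Section \ref{S5}, the $m$ pairs were kept apart by $m$ arcs, none of which contains another. A triangle has too few arcs for this. We will use instead two orders associated with each generator: its order in a group, and its order in a quotient of that group. Subgroups of abelian $p$-groups of large exponent are known to be complicated enough to encode arbitrary linear algebra \cite{RS06}. Here we need an encoding that also controls state sizes exactly.

\subsection{The code}

Let $\I$ have $m\ge2$ pairs, with $P_1=Q_1=V$. Such a pair may be adjoined to any covering problem without changing its covers. Define
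$$i_t=m(2t-1),\qquad j_t=m(m+1-t),\qquad k_t=i_t+j_t=m(m+t).$$
As $t$ increases by 1, $k_t$ increases by $m$ and $j_t$ decreases by $m$. Also $j_t\ge m$.

Choose a basis of $Q_t$ that extends a basis of $P_t$. Let $G_t$ be the free $\Z_{p^{k_t+1}}$-module with one generator $g_{t,b}$ for each basis vector $b$. Let $F_t\subseteq G_t$ be generated by those with $b\in P_t$. Define $A$ as the quotient of $V\oplus\bigoplus_tG_t$ by the relations
$$p^{k_t}g_{t,b}=b.$$
Then $V$ and each $G_t$ embed in $A$, and
$$G_t\cap V=p^{k_t}G_t=Q_t,\qquad F_t\cap V=p^{k_t}F_t=P_t,\qquad A/V=\bigoplus_tG_t/Q_t.$$
In particular $V\subseteq G_1=F_1$. Define two subgroups of $A$, both containing $V$, by
$$X=\sum_tp^{i_t}G_t,\qquad Z=\sum_tF_t.$$

A word of the code $\CC_\triangle(\I)$ is specified by $a_0,a_1,a_2\in A$ with sum zero. The symbols at vertices $0,1,2$ are
$$a_0,\qquad(a_1,\ a_0+Z),\qquad(a_2,\ a_0+X).$$
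This is a $\Z_q$-code with $q=p^{2m^2+1}$.

\subsection{Its state complexity}

The spacing of the exponents by $m$ will be used through the following observation.

\stmt{Lemma}{spacing} Let $G^*$ be a subgroup of index at most $p^\delta$ in a finite abelian $p$-group $G$, and let $G'=\{g\in G:p^{m-1}g\in G^*\}$. If $\varphi$ is a homomorphism from $G$ onto a vector space over $\F$, then $\varphi(G')$ has codimension at most $\delta/m$.

\pf The group $G/G^*$ has at most $\delta/m$ cyclic factors of order $p^m$ or more. Hence $G/G'\cong p^{m-1}(G/G^*)$ needs at most $\delta/m$ generators, and so does its quotient $\varphi(G)/\varphi(G')$. \qed

\stmt{Theorem}{covering on a triangle} Let $\CC$ be $\CC_\triangle(\I)$ or any padding of it. Then
$$\kappa(\CC)=\log|\CC|+\log|A/(X+Z)|+\iota(\I).$$
Moreover, each cover $W$ yields an abelian trellis of total state complexity $\log|\CC|+\log|A/(X+Z)|+\dim W$, in which $|\SSS_1|$ and $|\SSS_2|$ are independent of $W$.

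\pf For the construction, it again suffices to treat the unpadded code. Let $W$ be a cover. For each basis vector $b$ of $Q_t$ outside $P_t$, choose $g'_{t,b}\in g_{t,b}+F_t$ with $p^{k_t}g'_{t,b}\in W$. Let $K$ be generated by $W$ and these elements.

The group $A/Z$ is the direct sum of the cyclic groups generated by the $g'_{t,b}$, of orders $p^{k_t}$. The same holds for $A/(X+Z)$, with orders $p^{i_t}$. Consequently
$$K+Z=A,\qquad K\cap Z=W,\qquad K\cap(X+Z)\subseteq X,$$
so that $|K|=|W|\,|A/Z|$ and $|(K+X)/X|=|A/(X+Z)|$.

Take the states to be $x\in K$ at edge 0, $(y,\xi)\in A\times(K+X)/X$ at edge 1, and $z\in Z$ at edge 2. Vertex 1 imposes the constraint $\xi=x+X$, and the three vertices produce the symbols
$$x+z,\qquad(y-x,\ x+Z),\qquad(-y-z,\ \xi+z).$$
This trellis realizes $\CC_\triangle(\I)$. Since $|\CC_\triangle(\I)|=|A|^2$, its total state complexity is as stated.

For the lower bound, take any trellis for $\CC$, and form $\Lambda$ from the check $a_0+a_1+a_2=0$. Write $x=\theta_0$ and $z=-\theta_2$, so that $a_0=x+z$. We proceed in four steps.

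\emph{Step 1: the excess over the constant term.} On the arc consisting of edge 0, we have $z=0$ and $a_0\in X$. On the arc consisting of edge 2, we have $x=0$ and $a_0\in Z$. On the arc consisting of edge 1, we have $x=z=0$. Thus
\begin{equation}\label{eq:L1}
x\in X\text{ and }z\in Z\quad\text{on }\Lambda_1.
\end{equation}
In particular, $\Lambda_1$ lies in the subgroup $\Lambda_+\subseteq\Lambda$ defined by $a_0\in X+Z$. Put
$$\delta_1=\log|\Lambda_+/\Lambda_1|,\qquad\delta_2=\log|\CC/\pi\Lambda|,\qquad\delta=\delta_1+\delta_2.$$
Since $a_0$ maps $\CC$ onto $A$, we have $\log|\Lambda/\Lambda_+|+\delta_2\ge\log|A/(X+Z)|$. Hence $e_1\ge\log|A/(X+Z)|+\delta_1$, while $e_2=\delta_2$. By (\ref{eq:main}) and (\ref{eq:e0}), it remains to prove that
\begin{equation}\label{eq:goal}
\iota(\I)\le\log|U|+\delta.
\end{equation}

Let $M$ be the subgroup of $\Lambda$ on which $a_1$ and all padding symbols vanish. An element of $M$ is determined by $(x,z)$, so we regard $M$ as a subgroup of $A\times A$. The sum map $M\to A$ has kernel $U$, and its image has index at most $p^{\delta_2}$.

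Suppose that $G\subseteq A$ is a subgroup with $p^iG\subseteq X+Z$. Multiplication by $p^i$ sends the elements of $M$ with sum in $G$ into $\Lambda_+$. Those that it sends into $\Lambda_1$ form a subgroup of index at most $p^{\delta_1}$. Their sums form a subgroup $G^*$ of index at most $p^\delta$ in $G$. By (\ref{eq:L1}), every $g$ in the group $G'$ of the spacing lemma then admits $(x,z)\in M$ such that
\begin{equation}\label{eq:good}
x+z=p^{m-1}g,\qquad p^ix\in X,\qquad p^iz\in Z.
\end{equation}

\emph{Step 2: a small subgroup.} Define
$$W'=\{x:(x,z)\in M\text{ for some }z\text{ with }x+z\in V\}.$$
Apply Step 1 with $G=G_1\subseteq Z$ and $i=0$, and multiply (\ref{eq:good}) by $p^{k_1-m+1}=p^{j_1+1}$. This power of $p$ annihilates $X$, so $(0,p^{k_1}g)\in M$.

By the spacing lemma, $M$ therefore contains $(0,v)$ for all $v$ in a subspace of $V$ of codimension at most $\delta/m$. At most $|U||V|$ elements of $M$ have their sum in $V$. Projecting them onto the coordinate $x$ gives
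\begin{equation}\label{eq:small}
\log|W'|\le\log|U|+\delta/m.
\end{equation}

\emph{Step 3: $W'$ nearly covers.} Fix $t\ge2$, and apply Step 1 with $G=G_t$ and $i=i_t$. Take $g,x,z$ as in (\ref{eq:good}), write $x=\sum_sx_s$ with $x_s\in G_s$, and put $h=k_t-m+1$. We examine $p^hx_s$, using the direct sum decomposition of $A/V$.
\begin{itemize}
\item If $s<t$, then $h\ge k_s+1$, so $p^hx_s=0$.
\item If $s>t$, then $p^{i_t}x\in X$ gives $p^{i_t}x_s\in p^{i_s}G_s$. As $G_s$ is free, $x_s\in p^{i_s-i_t}G_s$. Since $h+i_s-i_t=k_s+1+(j_t-j_s-m)\ge k_s+1$, again $p^hx_s=0$.
\item If $s=t$, then $p^{i_t}z\in Z$ gives $p^{i_t}(p^{m-1}g-x_t)\in F_t+p^{k_t}G_t$. As $G_t/F_t$ is free, $p^{m-1}g-x_t\in F_t+p^{j_t}G_t$. Since $h+j_t\ge k_t+1$, we get $p^hx_t\in p^{k_t}g+F_t$.
\end{itemize}
Thus $p^hx\in p^{k_t}g+F_t$. Moreover $p^hx\in W'$, because $p^h(x+z)=p^{k_t}g\in V$. By the spacing lemma, $Q_t$ has a subspace $Q'_t$ of codimension at most $\delta/m$ such that $Q'_t\subseteq W'+F_t$.

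\emph{Step 4: passing to a subspace of $V$.} Put $W_0=W'\cap V$ and $W_t=W'\cap(V+F_t)$ for $t\ge2$. In $(V+F_t)/F_t\cong V/P_t$, the image of $W_t$ contains the images of both $W_0$ and $Q'_t$. Hence
$$\df_t(W_0)\le\log|W_t/W_0|+\delta/m\qquad(t\ge2),$$
and of course $\df_1(W_0)=0$. The subgroups $W_t/W_0$ of $W'/W_0$ lie in different direct summands of $A/V$, so $\sum_{t\ge2}\log|W_t/W_0|\le\log|W'/W_0|$. Now (\ref{eq:repair}) and (\ref{eq:small}) give
$$\iota(\I)\le\log|W'|+(m-1)\delta/m\le\log|U|+\delta,$$
which is (\ref{eq:goal}). \qed

\section{Universality and dichotomy}\label{S7}

\subsection{Universality}

\stmt{Theorem}{universality of a single cycle} Let $(n,q)$ be $(3,p^{129})$ or $(16,p^2)$. From a quadratic system $\Phi$ over $\F_p$ one can compute in polynomial time a $\Z_q$-code $\CC$ on the cycle of length $n$, an integer $\sigma$, and an abelian trellis $\RR$ for $\CC$, with the following properties.
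\begin{itemize}
\item[(a)] $\RR$ has $p^{\sigma+1}$ states at edge 0, and $p^\sigma$ states at every other edge.
\item[(b)] For every $N\ge1$, $\kappa(\CC^N)$ is an integer, and
$$\eta(N)/c\ \le\ \kappa(\CC^N)-n\sigma N\ \le\ \eta(N),$$
where $c>0$ depends only on $\Phi$.
\item[(c)] $\kappa(\CC^N)$ is attained by an abelian trellis with $p^{\sigma N}$ states at every edge other than edge 0.
\end{itemize}
In particular, $\CC^N$ has a group trellis with at most $p^{\sigma N}$ states at every edge if and only if $\Phi$ has a solution in $N\times N$ matrices over $\F_p$.

\pf Take $\I$ and $d$ from the seven pairs lemma. For $n=16$, use $\CC_\circ(\I)$, with $m=7$. For $n=3$, adjoin the pair $(V,V)$ and use $\CC_\triangle(\I)$, with $m=8$ and $2m^2+1=129$.

In both constructions, the trellis obtained from a cover $W$ has $\log|\SSS_0|=\sigma_0+\dim W$ and $\log|\SSS_j|=\sigma_j$ for $j\ne0$, where the integers $\sigma_j$ are independent of $W$. Let $\sigma=\max(\sigma_0+d,\sigma_1,\dots,\sigma_{n-1})$, and let $\CC$ be the padding that raises each of these $n$ numbers to $\sigma$. The given cover of dimension $d+1$ yields $\RR$.

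Both constructions respect direct products. Thus $\CC^N$ is a padding of the code of $\I^N$, and all $\sigma_j$ are multiplied by $N$. The covering theorems give (c), together with
$$\kappa(\CC^N)-n\sigma N=\iota(\I^N)-dN.$$
Part (b) now follows from the seven pairs lemma. \qed

\subsection{Word problems}

We use two classical theorems. Slobodskoi \cite{S81} proved that no algorithm decides, given a finite group presentation and a word $w$, whether $w$ is nontrivial in some finite quotient (see also \cite{BW15}). Kharlampovich \cite{Kh81} constructed a finitely presented solvable group with undecidable word problem. The idea of applying these theorems to exact and approximate representability by subspaces is taken from K\"uhne and Yashfe \cite{KY22a,KY22b}. We include the short argument in the form that we need.

\stmt{Lemma}{quadratic systems} Given $\Phi$, it is NP-hard to decide whether $\eta(1)=0$. It is undecidable whether $\eta(N)=0$ for some $N$, and undecidable whether $\inf_N\eta(N)/N=0$.

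\pf For the first claim, encode a Boolean circuit by the equations $T_i^2=T_i$ for its inputs and $T_k=1-T_iT_j$ for its NAND gates, and set the output equal to 1.

For the other claims, take a finitely presented group $H$ and a word $w$. Introduce unknowns for the generators and their inverses, and four further unknowns $Y_1,Y_2,Z_1,Z_2$. Impose the inverse relations, the relations of $H$, and
\begin{equation}\label{eq:word}
Y_1(w-1)Z_1+Y_2(w-1)Z_2=1.
\end{equation}
Naming partial products makes this system quadratic, and changes neither of the two conditions on $\eta$.

A matrix solution gives a finite quotient of $H$ in which $w\ne1$. Conversely, take the regular representation of such a quotient, of order $N$. Then $w$ is a permutation without fixed points, so $\rank(w-1)\ge N/2$, and (\ref{eq:word}) is solvable. Slobodskoi's theorem gives the second claim.

Now let $H$ be Kharlampovich's group. If $w=1$ in $H$, then 1 lies in the two-sided ideal generated by the equations, so $\eta(N)/N$ is bounded away from zero.

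Suppose instead that $w\ne1$. Solvable groups are amenable. Hence for each $\epsilon>0$ there is a finite subset of $H$, of some size $N$, such that left multiplication by each generator moves at most $\epsilon N$ points out of it. Complete these partial maps to permutations of the subset. Any fixed word then acts as left multiplication on all but $O(\epsilon N)$ points. Thus the relations hold up to rank $O(\epsilon N)$, and $\rank(w-1)\ge N/2-O(\epsilon N)$, so (\ref{eq:word}) can also be satisfied up to rank $O(\epsilon N)$. Therefore $\inf_N\eta(N)/N=0$ if and only if $w\ne1$. \qed

\subsection{General graphs}

\stmt{Theorem}{dichotomy} Fix a connected simple graph $\G$ and an integer $q$. If $\G$ is cycle-free, then the four problems of Section \ref{S2} for $\Z_q$-codes on $\G$ are solvable in polynomial time. Suppose instead that, for some prime $p$, either $\G$ has a cycle and $p^{129}$ divides $q$, or $\G$ has a cycle of length at least 16 and $p^2$ divides $q$. Then:
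\begin{itemize}
\item[(a)] attainability is NP-complete;
\item[(b)] minimality is coNP-complete;
\item[(c)] interleaved attainability and asymptotic attainability are undecidable.
\end{itemize}
The hardness and undecidability assertions remain true if nonabelian state groups are allowed.

\pf The cycle-free case, and membership in NP and coNP, were covered in Section \ref{S2}.

Take $\CC$, $\sigma$ and $\RR$ from the universality theorem, with $n=3$ or $n=16$ as appropriate. Place the symbols of $\CC$, in order, at $n$ vertices of a cycle of $\G$. These vertices divide the cycle into $n$ paths. Set $\beta_e=p^\sigma$ on the cycle and $\beta_e=1$ elsewhere. A trellis for $\CC^N$ gives a realization on $\G$, in which each state is repeated along its path and all other states are trivial.

Conversely, take a realization of $\CC^N$ on $\G$, and choose any one edge in each of the $n$ paths. The chosen edges divide the cycle into $n$ pieces. Add the vertices outside the cycle to the first piece, and merge each piece into a single constraint. Carry the state of each edge outside the cycle along the cycle, between the pieces that contain its ends. The result is a trellis in which each state group is that of a chosen edge, multiplied by some of the state groups outside the cycle.

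It follows that the bounds $\beta_e^N$ are attainable for $\CC^N$ if and only if $\eta(N)=0$. If the bounds $((1+\epsilon)\beta_e)^N$ are attainable, then $\kappa(\CC^N)\le n\sigma N+O(\epsilon N)$, so $\eta(N)=O(\epsilon N)$. In the other direction, parts (b) and (c) of the universality theorem show that these bounds are attainable whenever $\eta(N)\le N\log(1+\epsilon)$. So asymptotic attainability is equivalent to $\inf_N\eta(N)/N=0$. The quadratic systems lemma now gives (a) and (c).

For (b), consider the realization on $\G$ obtained from $\RR$. If $\eta(1)=0$, then it is not minimal. If $\eta(1)>0$, then $\kappa(\CC)=n\sigma+1$. A smaller realization on $\G$ would have trivial states outside the cycle, and choosing an edge at which it is smaller would give a trellis of total state complexity below $n\sigma+1$. This is impossible. Hence the realization is minimal if and only if $\eta(1)>0$. \qed

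Combining the universality theorem with the corollary of Section \ref{S3} gives a second dichotomy, this time by ring.

\stmt{Corollary}{dichotomy by ring} Fix $q$. For $\Z_q$-codes on a cycle of length 16, the least product of the state space sizes of a group trellis is computable in polynomial time if $q$ is squarefree, and is NP-hard to compute otherwise. \qed

\section{Conclusion}

Unless $\mathrm{P}=\mathrm{NP}$, the cycle-free graphs are exactly the simple graphs on which minimality of group realizations can be tested efficiently for all finite abelian group codes. Without any complexity assumption, they are exactly the simple graphs on which interleaved or asymptotic attainability is decidable. The success of the Koetter--Vardy theory on a single cycle therefore depends on having vector spaces, and does not extend even to $\Z_4$.

We have not tried to optimize the constants 16 and 129. For $q=p^k$ with $k\ge2$, our results leave open the finitely many pairs $(n,k)$ with $3\le n\le15$ and $k\le128$. It would be interesting to locate the boundary within this range, and in particular to settle the case of $\Z_4$-codes on a triangle. We also do not know whether $\kappa(\CC)$ can be approximated efficiently on a fixed cycle to within every factor $1+\epsilon$.

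\end{document}
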